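# THE RANK PRICE OF PSEUDO-UNBIASED LOW-RANK ESTIMATION UNDER $K$ CANDIDATE NOISE COVARIANCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The minimum-variance pseudo-unbiased low-rank estimator (MV-PURE) of Yamada and Elbadraoui is built from the noise covariance. This paper determines how much of its guarantee a single linear estimator can retain when the covariance is only known to lie in the convex hull of $K$ positive definite matrices. The benchmark is the largest variance, over this hull, of the rank-$r$ MV-PURE that knows the covariance. We show that a pseudo-unbiased estimator can always meet the benchmark after lowering its rank by $O(K^{1/4})$, and that some models require a loss of this order. This improves the $O(\sqrt K)$ bound given by the extreme-point method of fair principal component analysis. If the variance may exceed the benchmark by a factor $1+\varepsilon$, the worst-case loss of rank has order $\varepsilon^{-1}\log(1+\varepsilon K^{1/4})$, up to integer rounding. Estimators of rank at most $r$ that need not be pseudo-unbiased do much better: their worst-case excess in the squared Frobenius bias criterion has order $\log K$, against $K^{1/4}$.

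## 1. INTRODUCTION

Rank reduction is a classical remedy for the large variance of least squares in an ill-conditioned model [1]. Yamada and Elbadraoui [2] gave it a statistical foundation. Among linear estimators of rank at most $r$, they first keep those whose bias operator has the smallest Frobenius norm, the *pseudo-unbiased* ones, and then minimize the variance. Piotrowski and Yamada [3] extended the construction to all unitarily invariant norms and to linear constraints. The first step does not involve the noise covariance, but the second needs it exactly.

Suppose that the covariance is an unknown mixture of $K$ candidates, for example because an interferer may occupy any of $K$ directions. For unbiased estimators this costs nothing in the worst case. They form a convex set, so by the minimax theorem one of them matches the worst-case variance of the Gauss–Markov estimator that knows the covariance. Pseudo-unbiased estimators form a nonconvex set, and the argument fails. This raises three questions: (i) *How much rank must a pseudo-unbiased estimator give up to recover the worst-case variance of the MV-PURE?* (ii) *How fast does the loss decrease if more variance is tolerated?* (iii) *Is the loss caused by low rank, or by pseudo-unbiasedness?*

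Our first goal is to answer (i) and (ii). Theorem 1 shows that the worst-case loss of rank has order $K^{1/4}$, and gives the whole trade-off with variance up to absolute constants and integer rounding. The best earlier bound known to us is $O(\sqrt K)$, from work on fair principal component analysis (PCA) [5], and our result improves the bound there as well (Corollary 1). Our second goal is to answer (iii). Each lost dimension adds one to the bias criterion of a pseudo-unbiased estimator. Theorem 2 shows that for general estimators of rank at most $r$, the worst-case increase of this criterion has order only $\log K$.

## 2. PRELIMINARIES

Throughout, $c$ and $C$ denote positive absolute constants whose values may change, and $\|\cdot\|_2$ is the spectral norm. A *projector* is an orthogonal projection matrix. We write $[0,I]$ for the set of symmetric $X$ with $0\preceq X\preceq I$. An eigenvalue in $(0,1)$ is called *fractional*.

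### A. Pseudo-unbiased estimation in the linear model

We observe $\boldsymbol y=\mathcal L\boldsymbol\beta+\boldsymbol e$, where $\mathcal L\in\mathbb R^{m\times n}$ is known and has rank $s$, and the noise $\boldsymbol e$ has mean zero and covariance $Q\succ0$. The estimate $\Phi\boldsymbol y$ has variance $\operatorname{tr}(\Phi Q\Phi^t)$. Its bias criterion is

$$b(\Phi):=\|\Phi\mathcal L-I_n\|_F^2=n-\operatorname{rank}\Phi+\|\Phi\mathcal L-P_\Phi\|_F^2,\tag{1}$$

where $P_\Phi$ is the projector onto the range of $\Phi$. For $0\le\rho\le s$, the minimum of $b$ over matrices of rank at most $\rho$ is $n-\rho$. The minimizers form the set

$$\mathcal P_\rho:=\{\Phi:\operatorname{rank}\Phi=\rho,\ \Phi\mathcal L=P_\Phi\}$$

of pseudo-unbiased estimators of rank $\rho$ (Type 1 in [2]). The rank-$r$ MV-PURE has variance

$$v_r(Q):=\min_{\Phi\in\mathcal P_r}\operatorname{tr}(\Phi Q\Phi^t).$$

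Let $\mathcal L=U_1\Sigma V_1^t$ be a singular value decomposition with $\Sigma\in\mathbb R^{s\times s}$, and complete $U_1$ to an orthogonal matrix $[U_1,U_2]$. For $B\in\mathbb R^{s\times(m-s)}$ put $F_B:=\Sigma^{-1}U_1^t-BU_2^t$, so that $F_B\mathcal L=V_1^t$. For $T\in\mathbb R^{s\times s}$, the estimator $\Phi=V_1TF_B$ has the same rank as $T$, and

$$b(\Phi)=n-s+\|T-I_s\|_F^2,\qquad \operatorname{tr}(\Phi Q\Phi^t)=\operatorname{tr}(F_BQF_B^t\,T^tT).\tag{2}$$

If $T$ is a projector of rank $\rho$, then $\Phi\in\mathcal P_\rho$. Conversely, the range of any $\Phi\in\mathcal P_\rho$ lies in that of $V_1$, because $\Phi\mathcal L$ is symmetric. Hence $\Phi$ has this form, with the projector $T=V_1^tP_\Phi V_1$ and $B=-V_1^t\Phi U_2$.

### B. Probabilistic tools

We use the following known facts. Here $\gamma$ is the standard Gaussian measure on a Euclidean space, and $G$ has law $\gamma$.

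**(F1)** For closed convex sets $\mathcal A,\mathcal B$ symmetric about the origin, $\gamma(\mathcal A\cap\mathcal B)\ge\gamma(\mathcal A)\gamma(\mathcal B)$ [15].

**(F2)** For a closed set $\mathcal A$ and $t>0$, $\gamma(\mathcal A)\Pr\{\operatorname{dist}(G,\mathcal A)\ge t\}\le e^{-t^2/4}$ [16].

**(F3)** An $h\times h$ matrix $Z$ with independent standard Gaussian entries has $E\|Z\|_2\le2\sqrt h$ [17]. On symmetric matrices with the Frobenius norm, $G$ has the law of $(Z+Z^t)/2$. Hence $\Pr\{\|G\|_2\le4\sqrt h\}\ge1/2$.

**(F4)** Every subset of the unit ball of a $d$-dimensional normed space contains a $t$-net of at most $(1+2/t)^d$ points, by comparison of volumes.

**(F5)** Consider the subsets $\{u:u^tMu>0\}$ of the unit sphere of $\mathbb R^n$, with $M$ symmetric. For $0<p\le1$, some set of at most $Cn^2/p^2$ points meets all those whose uniform probability is at least $p$. This follows from the epsilon-net theorem, since the family has VC dimension at most $n^2$ [18, Ch. 10].

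### C. Rounding a matrix to a projector

Our problem will reduce to replacing $X\in[0,I]$ by a projector without increasing $K$ given positive linear functionals.

**Remark 1** *(Earlier work)*

(a) In fair PCA, Samadi et al. [4] match the value of the semidefinite relaxation for $K$ groups with $K-1$ extra dimensions. Tantipongpipat et al. [5] reduce this to $\lfloor\sqrt{2K+1/4}-3/2\rfloor$ by an extreme-point argument in the style of Pataki [6]. With Lemma 1 below, that argument gives a loss $O(\sqrt K)$ in question (i). See [7] for recent work on worst-case PCA.

(b) Rounding with no loss of rank, at a factor $O(\log K)$ in the functionals, goes back to [8] for projectors of rank one and to [9] for functionals of rank one. The approximate rank reduction of [10] does not produce projectors.

(c) Our rounding follows the partial-coloring scheme of Spencer [11]. Lemma 2 adapts Rothvoss's projection argument [12] from the cube to the spectral-norm ball. Lemma 6 uses a matrix version of the rounding walks of [13, 14]. □

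## 3. PSEUDO-UNBIASED LOW-RANK ESTIMATION WITH UNCERTAIN COVARIANCE

Fix $1\le r\le s$ and $Q_1,\dots,Q_K\succ0$, with convex hull $\mathcal Q$. Define

$$v^*:=\max_{Q\in\mathcal Q}v_r(Q),\qquad \bar v(\Phi):=\max_{Q\in\mathcal Q}\operatorname{tr}(\Phi Q\Phi^t)=\max_i\operatorname{tr}(\Phi Q_i\Phi^t).$$

**Problem 1** *(Price in rank)* For $\varepsilon\ge0$, find the least integer $\ell=\ell(K,\varepsilon)\ge0$ with the following property. For all $m,n,\mathcal L,r$ and $Q_1,\dots,Q_K$, some $\Phi\in\mathcal P_\rho$ with $r-\ell\le\rho\le r$ satisfies $\bar v(\Phi)\le(1+\varepsilon)v^*$.

**Problem 2** *(Price in bias without pseudo-unbiasedness)* Find the supremum $\Delta(K)$, over the same data, of

$$\min\{b(\Phi)-(n-r):\operatorname{rank}\Phi\le r,\ \bar v(\Phi)\le v^*\}.$$

**Remark 2**

(a) Every $\Phi\in\mathcal P_r$ has $\bar v(\Phi)\ge v^*$. Thus $v^*$ is the best guarantee that one could hope for at rank $r$. For $K=1$ it is attained by the estimator of [2].

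(b) By (1), restricting Problem 2 to pseudo-unbiased estimators turns its value into $\ell(K,0)$. The two prices are therefore measured in the same unit. □

### A. Convex relaxation

**Lemma 1** *There are $B$ and $X\in[0,I_s]$ with $\operatorname{tr}X=r$ such that the matrices $\Gamma_i:=F_BQ_iF_B^t$ satisfy $\operatorname{tr}(\Gamma_iX)\le v^*$ for all $i$.*

*Proof.* The matrices in $\mathcal Q$ are uniformly positive definite, so all minimizers defining $v_r(Q)$, $Q\in\mathcal Q$, lie in one compact set $\mathcal P'\subset\mathcal P_r$. Apply the minimax theorem to $\operatorname{tr}(MQ)$ on $\operatorname{conv}\{\Phi^t\Phi:\Phi\in\mathcal P'\}\times\mathcal Q$. It gives a convex combination

$$M=\sum_kp_kF_{B_k}^tP_kF_{B_k},\qquad p_k>0,$$

where the $P_k$ are projectors of rank $r$, with $\operatorname{tr}(MQ_i)\le v^*$ for all $i$.

Put $X=\sum_kp_kP_k$. Its range contains the range of every $P_k$, so $XB=\sum_kp_kP_kB_k$ has a solution $B$. Then $\sum_kp_kP_k(F_{B_k}-F_B)=0$, and therefore

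$$M-F_B^tXF_B=\sum_kp_k(F_{B_k}-F_B)^tP_k(F_{B_k}-F_B)\succeq0.\qquad\square$$

### B. The price in rank

The next lemma finds a matrix with many extreme eigenvalues that is nearly invisible to given functionals. The logarithm compares their number with $h^2$, not with $h$, which is what makes the final bound sharp.

**Lemma 2** *(Spectral partial coloring) Let $A_1,\dots,A_N\succeq0$ be $h\times h$ matrices of trace at most one. There is a symmetric $W$ with $\|W\|_2\le1$, having the eigenvalue $1$ with multiplicity at least $ch$, such that*

$$|\operatorname{tr}(A_iW)|\le C\sqrt{\frac{\log(2+N/h^2)}{h}}\qquad(1\le i\le N).$$

*Proof.* For $h$ below any fixed constant, $W=I$ works. So let $h$ be large. In the space of symmetric matrices with the Frobenius norm, put

$$\mathcal T=\{W:|\operatorname{tr}(A_iW)|\le\lambda\ \text{for all }i\},\qquad\mathcal B=\{W:\|W\|_2\le a\},$$

where $a=\sqrt h/10$ and $\lambda=C\sqrt{\log(2+N/h^2)}$. Since $\|A_i\|_F\le1$, (F1) gives, for $C$ large,

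$$\gamma(\mathcal T)\ge(1-2e^{-\lambda^2/2})^N\ge\exp(-4Ne^{-\lambda^2/2})\ge e^{-h^2/100}.$$

Let $q=\lfloor10^{-4}h\rfloor$. By (F4), applied to $h\times q$ matrices with orthonormal columns, the projectors of rank $q$ have a $1/200$-net $\mathcal N$ in spectral norm with $|\mathcal N|\le801^{hq}$. For $\Pi\in\mathcal N$ let

$$\mathcal T_\Pi=\mathcal T\cap\{\|W\|_2\le4\sqrt h\}\cap\{\|\Pi W\Pi\|_2\le4\sqrt q\}.$$

By (F1) and (F3), $\gamma(\mathcal T_\Pi)\ge\frac14e^{-h^2/100}$. By (F2), the probability that $\operatorname{dist}(G,\mathcal T_\Pi)\ge h/2$ for some $\Pi\in\mathcal N$ is at most

$$4\cdot801^{hq}\,e^{h^2/100-h^2/16},$$

which tends to zero. Also $\|G\|_F/h\to1/\sqrt2$ in probability. We may therefore fix $G$ with $\|G\|_F\ge0.7h$ and $\operatorname{dist}(G,\mathcal T_\Pi)<h/2$ for every $\Pi\in\mathcal N$.

Let $W_*$ be the point of $\mathcal T\cap\mathcal B$ nearest to $G$. As $\|W_*\|_F\le h/10$, we have $\|G-W_*\|_F\ge0.6h$. We claim that more than $q$ eigenvalues of $W_*$ have modulus $a$.

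Suppose not. Choose a projector $\Pi_0$ of rank $q$ whose range contains the corresponding eigenvectors, and $\Pi\in\mathcal N$ within $1/200$ of it. Choose $W'\in\mathcal T_\Pi$ with $\|G-W'\|_F<h/2$. Then

$$\|\Pi_0W'\Pi_0\|_2\le4\sqrt q+\tfrac{2}{200}\cdot4\sqrt h\le0.8a.$$

Put $W_t=(1-t)W_*+tW'\in\mathcal T$. For either sign, decompose $aI\pm W_t$ along the kernel of $aI\pm W_*$ and its orthogonal complement. The first diagonal block is at least $0.2at\,I$. The second stays uniformly positive definite as $t\to0$, and the off-diagonal block is $O(t)$. By the Schur complement criterion, $W_t\in\mathcal B$ for small $t>0$. But $W_t$ is closer to $G$ than $W_*$ is, a contradiction.

At least half of the eigenvalues of modulus $a$ have the same sign. One of the matrices $\pm W_*/a$ is the required $W$. □

For real $f>0$ define

$$\delta(f):=C_0\sqrt{\frac{\log(2+K/f^2)}{f}},$$

where $C_0$ is a sufficiently large absolute constant.

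**Lemma 3** *(One round) Let $\Gamma_1,\dots,\Gamma_K\succeq0$. Suppose that $X\in[0,I]$ has $f\ge1$ fractional eigenvalues and that $\delta:=\delta(f)\le1/4$. Each of the following can be achieved by some $X'\in[0,I]$ with at most $(1-c)f$ fractional eigenvalues.*

*(a) Upward round: $\operatorname{tr}X'\ge\operatorname{tr}X$, and $\operatorname{tr}(\Gamma_iX')\le(1+4\delta)\operatorname{tr}(\Gamma_iX)$ for all $i$.*

*(b) Downward round: $\operatorname{tr}X'\ge\operatorname{tr}X-2f\delta$, and $\operatorname{tr}(\Gamma_iX')\le\operatorname{tr}(\Gamma_iX)$ for all $i$.*

*Proof.* Let $M=\min(X,I-X)$, defined through the eigenvalues. Put $X_1=X+2\delta M$ for (a) and $X_1=X-2\delta M$ for (b). Then $X_1\in[0,I]$ has $f$ fractional eigenvalues, and $M_1:=\min(X_1,I-X_1)\preceq2M$.

There is a subspace $\mathcal E$ spanned by $h\ge f/2$ eigenvectors of $X_1$ whose eigenvalues lie either all in $(0,1/2]$ or all in $(1/2,1)$. Let $M_{\mathcal E}$ equal $M_1$ on $\mathcal E$ and zero on $\mathcal E^\perp$. Apply Lemma 2 on $\mathcal E$ to the nonzero matrices among

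$$M_{\mathcal E}^{1/2}AM_{\mathcal E}^{1/2},\qquad A\in\{I,\Gamma_1,\dots,\Gamma_K\},$$

each divided by its trace. Set $X'=X_1\mp M_{\mathcal E}^{1/2}WM_{\mathcal E}^{1/2}$, with the minus sign in the first case and the plus sign in the second.

On $\mathcal E$, the matrix $X'$ (first case) or $I-X'$ (second case) equals $M_{\mathcal E}^{1/2}(I-W)M_{\mathcal E}^{1/2}$. This lies in $[0,I]$ and has a kernel of dimension at least $ch$. So $X'\in[0,I]$, and the number of fractional eigenvalues drops as claimed. For each $A$ in the list,

$$|\operatorname{tr}A(X'-X_1)|\le\delta\operatorname{tr}(AM_{\mathcal E})\le2\delta\operatorname{tr}(AM).$$

Hence $\operatorname{tr}A(X'-X)$ lies in $[0,4\delta\operatorname{tr}(AM)]$ in case (a), and in $[-4\delta\operatorname{tr}(AM),0]$ in case (b). Finally, $M\preceq X$ and $\operatorname{tr}M\le f/2$. □

Put

$$\varphi(K,\varepsilon):=\frac{\log(1+\varepsilon K^{1/4})}{\varepsilon}\quad(\varepsilon>0),\qquad\varphi(K,0):=K^{1/4}.$$

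This function decreases in $\varepsilon$.

**Lemma 4** *(Rounding to a projector) For $\Gamma_1,\dots,\Gamma_K\succeq0$, $X\in[0,I]$ and $\varepsilon\ge0$, there is a projector $P$ with*

$$\operatorname{rank}P\ge\operatorname{tr}X-C\varphi(K,\varepsilon),\qquad\operatorname{tr}(\Gamma_iP)\le(1+\varepsilon)\operatorname{tr}(\Gamma_iX)\quad\text{for all }i.$$

*Proof.* As in [5, 6], first replace $X$ by an extreme point of the set of matrices in $[0,I]$ with the same trace and the same values $\operatorname{tr}(\Gamma_iX)$. Its number $f$ of fractional eigenvalues satisfies $f(f+1)/2\le K+1$. Otherwise a nonzero symmetric perturbation on the span of the fractional eigenvectors would preserve all $K+1$ functionals, contradicting extremality. Thus $f\le2\sqrt K$.

Perform rounds of Lemma 3 until $f=0$ or $\delta(f)>1/4$. At the end, $f\le C\log(2+K)$. The values $\delta(f)$ grow at least geometrically from round to round, so their sum over an initial segment of rounds is at most $C$ times its last term. In particular, even if all rounds are upward, they multiply each functional by at most an absolute constant $\alpha_0\ge1$.

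Let $\widetilde X$ be the final matrix. For $\alpha\ge1$, let $P$ be its spectral projector for $[1/\alpha,1]$. Then

$$P\preceq\alpha\widetilde X,\qquad\operatorname{rank}P\ge\operatorname{tr}\widetilde X-C\alpha^{-1}\log(2+K).\tag{3}$$

*Case $\varepsilon\ge\alpha_0$.* Use only upward rounds, and take $\alpha=(1+\varepsilon)/\alpha_0$. The loss of rank is at most $C\varepsilon^{-1}\log(2+K)\le C\varphi(K,\varepsilon)$.

*Case $\varepsilon<\alpha_0$.* Use upward rounds while $\delta(f)\le c_0\varepsilon$, then downward rounds, and take $\alpha=1$. For a small absolute constant $c_0$, the functionals grow by a factor at most $e^{Cc_0\varepsilon}\le1+\varepsilon$. The loss in (3) is at most $C\varphi(K,\alpha_0)\le C\varphi(K,\varepsilon)$.

It remains to bound the trace lost in downward rounds, if there are any. For $0<f\le g$ we have $\log(2+K/f^2)\le\log(2+K/g^2)+2\log(g/f)$, and hence

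$$f\delta(f)\le C(f/g)^{1/4}\,g\delta(g).\tag{4}$$

If the first downward round starts with $f_*$ fractional eigenvalues, (4) bounds the total loss by $Cf_*\delta(f_*)$. Taking $g=2\sqrt K$ in (4) gives $f_*\delta(f_*)\le CK^{1/4}$. This suffices when $\varepsilon K^{1/4}\le1$, since then $\varphi(K,\varepsilon)\ge K^{1/4}\log2$.

Now let $\varepsilon K^{1/4}>1$. If $f_*\le\varepsilon^{-2}$, use (4) with $g=\varepsilon^{-2}$. If $f_*>\varepsilon^{-2}$, use $f_*\delta(f_*)\le f_*\delta(f_*)^2/(c_0\varepsilon)$. In both cases

$$f_*\delta(f_*)\le C\varepsilon^{-1}\log(2+K\varepsilon^4)\le C\varphi(K,\varepsilon).\qquad\square$$

For the lower bound we need a small set of directions that no large subspace can avoid.

**Lemma 5** *There is an absolute constant $C_1$ with the following property. Let $n$ and $\rho$ be even, with $2\le\rho\le n/2$. There are at most*

$$n^2\exp\!\big(C_1+C_1(n-2\rho)^2/n\big)$$

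*unit vectors $u_i\in\mathbb R^n$ such that $\max_i\|Pu_i\|^2>1/2$ for every projector $P$ of rank at least $\rho$.*

*Proof.* It suffices to treat rank exactly $\rho$. For a uniform unit vector $u$, the variable $\|Pu\|^2$ has the law $\mathrm{Beta}(\rho/2,(n-\rho)/2)$. This is the law of the $(\rho/2)$-th smallest of $N=n/2-1$ independent uniform variables on $[0,1]$. Hence

$$\Pr\{\|Pu\|^2>1/2\}=\Pr\{\mathrm{Bin}(N,1/2)\le N/2-t\},\qquad t=(n-2\rho+2)/4\le N/2.$$

The right side is at least $\exp(-C-Ct^2/N)$. For $t\le N/4$ this is the usual consequence of Stirling's formula, and for $t>N/4$ the bound $2^{-N}$ suffices. Apply (F5) with $M=P-I/2$. □

**Theorem 1** *(Price in rank) There are absolute constants $c,C>0$ such that, for all $K\ge1$ and $\varepsilon\ge0$,*

$$\lfloor c\,\varphi(K,\varepsilon)\rfloor\le\ell(K,\varepsilon)\le C\,\varphi(K,\varepsilon).$$

*In particular, $\ell(K,0)=\Theta(K^{1/4})$ as $K\to\infty$.*

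*Proof.* For the upper bound, apply Lemma 4 to the matrices of Lemma 1. If $\operatorname{rank}P>r$, replace $P$ by a projector of rank $r$ below it. By (2), $\Phi=V_1PF_B$ has the required properties.

For the lower bound, put $\kappa=K^{1/4}$ and $z=\varepsilon\kappa$. We may assume $z\ge1$, because $\ell$ is nonincreasing in $\varepsilon$ and $\varphi(K,1/\kappa)=\varphi(K,0)\log2$. Let $\Lambda=\log(1+z)$ and $l=\lfloor c_1\Lambda/\varepsilon\rfloor$, where $c_1\le1$ is a small constant with $50c_1C_1\le1$. There is nothing to prove unless $l\ge1$. Set

$$\rho=2\lceil l/\varepsilon\rceil,\qquad r=\rho+l,\qquad n=2\lceil(1+\varepsilon)r\rceil.$$

Then $(1+\varepsilon)l/\varepsilon\le r\le3(1+\varepsilon)l/\varepsilon$ and $n-2\rho\le2(\varepsilon r+l+1)\le10(1+\varepsilon)l$. It follows that

$$\frac{(n-2\rho)^2}{n}\le50\varepsilon l\le50c_1\Lambda,\qquad n\le12c_1\Lambda(1+1/\varepsilon)^2.$$

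Since $\Lambda\le\sqrt z$, the number of vectors in Lemma 5 is at most

$$Cc_1^2\Lambda^2(1+z)(1+1/\varepsilon)^4\le Cc_1^2z^2\max(1,\varepsilon^{-4}).$$

If $\varepsilon\le1$, then $z^2\varepsilon^{-4}\le z^4\varepsilon^{-4}=K$. If $\varepsilon>1$, then $l\ge1$ forces $\varepsilon\le\Lambda\le\sqrt{\varepsilon\kappa}$, so $\varepsilon\le\kappa$ and $z^2\le K$. For small $c_1$ there are thus at most $K$ vectors. Repeat some to obtain exactly $K$.

Take $\mathcal L=I_n$ and $Q_i=u_iu_i^t+\eta I_n$ with $\eta>0$. The pseudo-unbiased estimators are now exactly the projectors, so $v_r(Q)$ is the sum of the $r$ smallest eigenvalues of $Q$. Every $Q\in\mathcal Q$ has trace $1+\eta n$, whence

$$(1+\varepsilon)v^*\le(1+\varepsilon)\frac rn(1+\eta n)\le\frac{1+\eta n}2.$$

By Lemma 5 and compactness, there is $\omega>0$, independent of $\eta$, such that $\bar v(P)\ge1/2+\omega$ for every projector of rank at least $\rho=r-l$. For small $\eta$, none of them satisfies $\bar v(P)\le(1+\varepsilon)v^*$. □

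**Corollary 1** *(Extra dimensions in fair PCA) Let $\Gamma_1,\dots,\Gamma_K\succeq0$, and let $X\in[0,I]$ have trace $d$. Some projector $P$ of rank at most $d+CK^{1/4}$ satisfies $\operatorname{tr}(\Gamma_iP)\ge\operatorname{tr}(\Gamma_iX)$ for all $i$. The order $K^{1/4}$ in this statement cannot be lowered.*

*Proof.* Apply Lemma 4 with $\varepsilon=0$ to $I-X$, and take the complementary projector. For sharpness, take $\Gamma_i=u_iu_i^t$ and $X=(1-r/n)I$ from the preceding construction with $\varepsilon=K^{-1/4}$. □

### C. The price in bias without pseudo-unbiasedness

An estimator that need not be pseudo-unbiased can absorb rounding errors by a slight shrinkage, whose cost in bias is only quadratic. To use this, we round with an error governed by the initial matrix alone.

**Lemma 6** *There is an absolute constant $C_2\ge1$ with the following property. Let $A_1=I$ and $A_2,\dots,A_N\succeq0$, with $N\ge2$. Let $X_0\in[0,I]$, $S_0=X_0(I-X_0)$ and $\sigma^2=\operatorname{tr}S_0>0$. There is $X\in[0,I]$ with $\operatorname{tr}X=\operatorname{tr}X_0$ such that*

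$$\operatorname{tr}X(I-X)\le C_2\log N,\qquad\operatorname{tr}A_i(X-X_0)\le\frac{C_2\sqrt{\log N}}{\sigma}\operatorname{tr}(A_iS_0)\quad\text{for all }i.$$

*Proof.* We change $X_0$ only on the span of its fractional eigenvectors, of dimension $f$. Compress all matrices to this space, and discard the $A_i$ that become zero. Let $\tau=c/\log N\le1/4$, let $J$ be a large integer, and put $\eta=\sqrt{\tau/J}$. For $0\le k<J$ define

$$X_{k+1}=X_k+\eta S_k^{1/2}H_kS_k^{1/2},\qquad S_k=X_k(I-X_k).$$

Here $H_k$ is symmetric and, in an eigenbasis of $X_k$, has zero diagonal and fresh independent random signs above the diagonal. The trace of $X_k$ is constant. If $\eta f<1$, then $0\prec X_k\prec I$ throughout, because $S_k\preceq X_k$ and $S_k\preceq I-X_k$.

Write $\sigma_k^2=\operatorname{tr}S_k$. Conditionally on the past, for real $\theta$ and any $Z$ with $\|Z\|_F\le1$,

$$E\,e^{\theta\operatorname{tr}(ZH_k)}\le e^{\theta^2},\qquad E(\operatorname{tr}ZH_k)^2\le2,\qquad E(H_kS_kH_k)=\sigma_k^2I-S_k.\tag{5}$$

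Fix $A=A_i$. Put $a_k=\operatorname{tr}(AS_k)>0$ and $Z_k=S_k^{1/2}AS_k^{1/2}/a_k$, which is positive semidefinite with trace one. Expanding $S_{k+1}$ gives

$$\frac{a_{k+1}}{a_k}=1+\eta\xi_k-\eta^2\operatorname{tr}(Z_kH_kS_kH_k),\qquad\xi_k=\operatorname{tr}\big(Z_k(I-2X_k)H_k\big).$$

Therefore

$$\log(a_{k+1}/a_k)=\eta\xi_k+\eta^2\zeta_k+O_f(\eta^3),\qquad\zeta_k=-\operatorname{tr}(Z_kH_kS_kH_k)-\xi_k^2/2.$$

The variable $\zeta_k$ is $O_f(1)$. Since $\|Z_k(I-2X_k)\|_F\le1$, (5) shows that its conditional mean is within $1$ of $-\sigma_k^2$.

By (5) and the maximal inequality for exponential supermartingales, all partial sums of $\eta\xi_k$ have modulus at most $1/2$, except with probability at most $2e^{-1/(16\tau)}$. The conditionally centered terms $\eta^2\zeta_k$ form a martingale of variance $O_f(\eta^2)$, whose maximum tends to zero in probability as $J\to\infty$. The remainders sum to $O_f(\eta)$. Take $c$ small and then $J$ large. With probability at least $3/4$ we have, for all $i$ and all $k\le J$,

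$$|\log(a_k/a_0)+t_k|\le1,\qquad t_k:=\eta^2\sum_{j<k}\sigma_j^2.\tag{6}$$

For $A=I$, (6) gives $e^{t_{k+1}}-e^{t_k}\ge\eta^2\sigma_k^2e^{t_k}\ge\eta^2\sigma^2/e$. Substituting back into (6), we obtain for every $A_i$

$$a_k\le\bar a_k:=\frac{e\,a_0}{1+k\eta^2\sigma^2/e}.$$

In particular, $\sigma_J^2\le e^2/\tau\le C\log N$.

On the event (6), we also have

$$\operatorname{tr}A(X_J-X_0)=\sum_{k<J}\eta\min(a_k,\bar a_k)\operatorname{tr}(Z_kH_k).$$

The right side is a martingale sum. The $\bar a_k$ are deterministic, and for large $J$,

$$\eta^2\sum_k\bar a_k^2\le e^2a_0^2(\eta^2+e/\sigma^2)\le Ca_0^2/\sigma^2.$$

By (5), for $C_2$ large the sum exceeds $C_2a_0\sqrt{\log N}/\sigma$ with probability at most $1/(4N)$. Hence $X=X_J$ has all the required properties with probability at least $1/2$. □

**Theorem 2** *(Price in bias) There is an absolute constant $C$ such that, for all $K\ge1$,*

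$$\frac1{16}\left\lfloor\frac{\log K}{4\log9}\right\rfloor\le\Delta(K)\le C\log(K+2).$$

*Proof.* For the upper bound, take $B$, $\Gamma_i$ and $X_0$ from Lemma 1. Put $N=K+2$, $S_0=X_0(I-X_0)$ and $\sigma^2=\operatorname{tr}S_0$. We first find $X\in[0,I]$ of trace $r$ and a symmetric $D$ such that

$$\operatorname{tr}X(I-X)\le C\log N,\qquad\operatorname{tr}X(I-D)^2\le C\log N,\qquad\operatorname{tr}(D\Gamma_iDX)\le v^*\ \text{ for all }i.\tag{7}$$

If $\sigma^2\le C_2^2\log N$, take $X=X_0$ and $D=I$. Otherwise put

$$\theta=C_2\sqrt{\log N}/\sigma<1,\qquad D=\big(I-\theta(I-X_0)\big)^{1/2},$$

and apply Lemma 6 to $I$, $I-X_0$ and the matrices $D\Gamma_iD$. This gives the first inequality in (7). Since $(I-D)^2\preceq\theta^2(I-X_0)$ and $\operatorname{tr}(I-X_0)X\le(1+\theta)\sigma^2$, we have $\operatorname{tr}X(I-D)^2\le2\theta^2\sigma^2$, which gives the second. The third follows from

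$$\operatorname{tr}(D\Gamma_iDX)\le\operatorname{tr}\big(\Gamma_iD(X_0+\theta S_0)D\big)$$

and

$$D(X_0+\theta S_0)D=X_0\big(I-\theta^2(I-X_0)^2\big)\preceq X_0.$$

Let $x_1\ge x_2\ge\cdots$ be the eigenvalues of $X$, and let $P$ project onto eigenvectors for the first $r$. Put $T=PX^{1/2}D$ and $\Phi=V_1TF_B$. Then $\operatorname{rank}\Phi\le r$. As $T^tT\preceq DXD$, (2) and (7) give $\bar v(\Phi)\le v^*$. Since $T=PT$, (2) also gives

$$b(\Phi)-(n-r)=\|T-P\|_F^2\le2\sum_{j\le r}(1-\sqrt{x_j})^2+2\operatorname{tr}X(I-D)^2.$$

The sum on the right is at most $\sum_{j\le r}(1-x_j)=\sum_{j>r}x_j$. This common value is at most $2\operatorname{tr}X(I-X)$: use the first expression if $x_r\ge1/2$, and the second otherwise. The upper bound now follows from (7).

For the lower bound, let $r=\lfloor\log K/(4\log9)\rfloor$, which we may assume positive, and let $n=4r$. By (F4), the unit sphere of $\mathbb R^n$ has a $1/4$-net $\{u_i\}$ of at most $9^n\le K$ points. Take $\mathcal L=I_n$ and $Q_i=u_iu_i^t+\eta I_n$, so that $v^*\le(1+\eta n)/4$. If $\bar v(\Phi)\le v^*$, then for small $\eta$,

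$$\|\Phi\|_2\le\tfrac43\max_i\|\Phi u_i\|\le\tfrac43\sqrt{v^*}\le\tfrac34.$$

Thus $\|(\Phi-P_\Phi)x\|\ge1/4$ for each unit vector $x$ in the range of $\Phi$. If $\operatorname{rank}\Phi=\rho\le r$, then (1) gives

$$b(\Phi)\ge n-\rho+\rho/16\ge n-r+r/16.\qquad\square$$

**Remark 3**

(a) In the examples of Theorem 1, every pseudo-unbiased estimator with $\bar v\le v^*$ has $b\ge n-r+\lfloor cK^{1/4}\rfloor$. By Theorem 2, another estimator of rank at most $r$ meets the same variance bound with $b\le n-r+C\log(K+2)$. This answers question (iii).

(b) Both lower bounds use only white noise plus one interferer. They carry over to every invertible $\mathcal L$ of the same size, however ill-conditioned, on replacing $Q_i$ by $\mathcal LQ_i\mathcal L^t$.

(c) The upper bounds hold for every model, while the lower bounds concern the worst model for each $K$. We have not optimized the constants, and for small $K$ the explicit bound of [5] is better than ours. □

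## 4. CONCLUSION

We have determined, up to absolute constants and integer rounding, how far the guarantee of the MV-PURE extends to a noise covariance in the convex hull of $K$ candidates. Keeping the worst-case variance costs a pseudo-unbiased estimator order $K^{1/4}$ in rank in the worst model. A factor $1+\varepsilon$ in variance reduces this to order $\varepsilon^{-1}\log(1+\varepsilon K^{1/4})$. For general low-rank linear estimators, the corresponding cost in bias has order $\log K$. The polynomial loss is therefore due to exact pseudo-unbiasedness.
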